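# THE EXACT GROWTH EXPONENT OF THE NUMBER OF KRYLOV ITERATIONS IN 3D SCATTERING BY A GENERIC ABSORBING BODY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume singular integral equation (VSIE) for the electric field in a uniformly absorbing inhomogeneous body is studied as the wavenumber $k$ tends to infinity. Let $\theta<\pi$ be the angle spanned by the numerical ranges of the contrast $\varepsilon(x)-I$, and let $\gamma=\min\{\pi/(\pi-\theta),\,3\pi/(2\pi-\theta)\}$. For every bounded measurable permittivity of this kind, a stationary iteration is constructed that reaches a given accuracy in $O(k^\gamma)$ steps. The exponent is shown to be exact for an individual generic body. Namely, let an arbitrarily small smooth random symmetric tensor be added to a symmetric Hölder-continuous permittivity on a Lipschitz domain. Then, almost surely, unpreconditioned GMRES needs $k^{\gamma+o(1)}$ steps for the worst right-hand side, where $\theta$ is the angle of the perturbed body. A Weyl law for the large discrete eigenvalues of such a body is also obtained. Genericity cannot be dropped: for a radially layered isotropic ball with $\theta>0$ the exponent is strictly smaller.

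**1. Introduction.** The scattering of an electromagnetic wave by an inhomogeneous body is often computed from the VSIE for the field inside the body. With the fast Fourier transform, one application of the integral operator costs almost linear time. The total cost is therefore decided by the number $L$ of these applications, the number of iterations. Computations show that $L$ grows quickly when the body becomes large compared with the wavelength [16].

Samokhin, Shestopalov, and Kobayashi [13] compared two kinds of methods. GMRES [12] chooses the best polynomial for a given right-hand side, but it stores a basis of the Krylov subspace. Stationary methods of Chebyshev type store only a few vectors, but they need advance information on the spectrum. In [13] the spectrum is enclosed in the low-frequency range, and stationary methods are found preferable there. For shorter waves the discrete spectrum is left undetermined. The available description consists of the essential spectrum and a wedge free of eigenvalues [3]. For boundary integral equations, upper bounds on $L$ that are explicit in $k$ are proved in [5] and, under assumptions on the eigenvalues, in [9]. Their sharpness is examined numerically. We know of no published matching lower bound for a generic three-dimensional scatterer.

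Our goal is to find the true growth of $L$ for an individual uniformly absorbing body. It turns out to depend on a single number. For an isotropic body this is the angle $\theta$ at which the values of the permittivity are seen from the point $1$. Put

$$\gamma(\theta)=\begin{cases}\dfrac{\pi}{\pi-\theta},&0\le\theta\le\pi/2,\\[2mm] \dfrac{3\pi}{2\pi-\theta},&\pi/2\le\theta<\pi .\end{cases}\tag{1.1}$$

We prove that $L=O(k^\gamma)$ for every such body. We also prove that $L=k^{\gamma+o(1)}$ for almost every small smooth symmetric perturbation of a symmetric Hölder-continuous permittivity on a Lipschitz domain. If $\theta\le\pi/2$, the exponent is attained with parameters chosen in advance, without knowledge of the shape. All statements concern the undiscretized equation without preconditioning, exact arithmetic, and the worst right-hand side.

The main difficulty is the lower bound. A spectral enclosure cannot give it, because GMRES adapts to the actual eigenvalues and removes a tight cluster in a few steps. One must show that the eigenvalues of a nonnormal operator are both numerous and separated. The use of complex symmetry to obtain a Weyl law under multiplicative perturbations is due to Sjöstrand [14]. Separation estimates are known for selfadjoint random operators [10] and for matrices with noise in every entry [1]. Here only a coefficient is perturbed, and we use a different argument. The balance between removing outlying eigenvalues and damping the rest is familiar from the selfadjoint case [2].

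In Sections 2 and 3 we prove an upper and a lower estimate of $L$ for abstract operators. In Section 4 we state the scattering problem and apply the upper estimate. In Section 5 we show that a random perturbation separates the eigenvalues. In Section 6 we find their distribution and prove the main result, Theorem 6.2. Section 7 treats the layered ball, and Section 8 discusses the results.

**2. Upper estimate of the number of iterations.** Consider the equation $u-Ku=f$ with a bounded operator $K$ in a Hilbert space. Starting from zero, $n$ steps of a polynomial (Krylov) method leave the residual $p(K)f$, where $\deg p\le n$ and $p(1)=1$. GMRES minimizes the norm of this residual.

DEFINITION. *For $0<\delta<1$, the number of iterations $L(\delta)$ is the least $n$ for which*
$$\mathcal R_n:=\sup_{\|f\|=1}\ \inf_{\deg p\le n,\ p(1)=1}\|p(K)f\|\le\delta .$$

Restarting shows that $\mathcal R_{n+m}\le \mathcal R_n\mathcal R_m$. If $p(1)=1$, $\|p(K)\|\le1/2$, and $z_1,\dots,z_n$ are the zeros of $p$, then the stationary iteration

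$$u_m=u_{m-1}-(1-z_m)^{-1}(u_{m-1}-Ku_{m-1}-f),\qquad m=1,\dots,n,\tag{2.1}$$

at least halves the residual in each layer of $n$ steps.

We use two standard facts. First, if $Z$ has finite rank and singular values $s_j(Z)$, then both $|\det(I-Z)|$ and $\|\det(I-Z)(I-Z)^{-1}\|$ are at most $\prod(1+s_j(Z))$ [6, Ch. IV, V]. Second, let $X-X'$ have finite rank. Then the spectrum of $X$ in $|z|>\|X'\|$ consists of the zeros of

$$\Delta(X,X';z)=\det\bigl(I-(z-X')^{-1}(X-X')\bigr),$$

and their orders are the algebraic multiplicities [8, Ch. IV, §6]. Eigenvalues are always counted with these multiplicities. The letters $C,c$ denote positive constants that may change from line to line.

Let $W=\{|\arg z-\varphi_0|<\pi/(2\alpha)\}$, $\alpha\ge1$, be a wedge containing $1$. Set $U(z)=\operatorname{Re}(e^{-i\varphi_0}z)^\alpha$ in $W$ and $U=0$ elsewhere. Assume that

$$\|(z-K)^{-1}\|\le C_0|z|^{\alpha-1}/U(z),\qquad z\in W,\tag{2.2}$$

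and that, for some $M\ge1$ and some integer $r\ge0$,

$$K=K_0+K_1,\quad\|K_0\|\le M,\quad\operatorname{rank}K_1\le r,\quad s_j(K_1)\le Mr/j.\tag{2.3}$$

We first construct an entire function $F$ for which $F(K)$ is small. The Mittag-Leffler function $E(z)=\sum z^n/\Gamma(1+n/\alpha)$ differs from $\alpha\exp(z^\alpha)$ by a bounded function in $|\arg z|\le\pi/(2\alpha)$, and it is bounded elsewhere [4, §18.1]. Put

$$F(z)=c_\Lambda\left(\frac{E(\Lambda^{1/\alpha}e^{-i\varphi_0}z)-1}{z}\right)^m,\qquad m=\lceil\alpha\rceil+2,$$

where $c_\Lambda$ is chosen so that $F(1)=1$. For large $\Lambda$ we have $|F(z)|\le Ce^{m\Lambda(U(z)-U(1))}|z|^{-m}$. The region $U<b$ contains the spectrum for every $b>0$, and the part of its boundary in $|z|\le R$ has length $O(R)$. Hence

$$F(K)=\frac1{2\pi i}\int_{U=b}F(\zeta)(\zeta-K)^{-1}d\zeta .\tag{2.4}$$

Taking $b=U(1)/2$ and using (2.2), we get $\|F(K)\|\le Ce^{-m\Lambda U(1)/2}$. Fix $\Lambda$, depending only on $W$ and $C_0$, so that $\|F(K)\|\le1/8$.

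Next we construct a monic polynomial $P$ for which $P(K)$ is small, in the spirit of [7, 11]. Let

$$D(w)=\Delta(K,K_0;1/w)=\sum_{j\ge0}d_jw^j,\qquad P(z)=\sum_{j=0}^nd_jz^{n-j}.$$

Since $\prod_{j\le r}(1+r/j)\le4^r$, in the disc $|w|\le1/(2M)$ we have

$$|D(w)|\le4^r,\qquad\|D(w)(I-wK)^{-1}\|\le2\cdot4^r.\tag{2.5}$$

The second function is holomorphic, and its $n$th Taylor coefficient is $P(K)$. By Cauchy's inequalities,

$$\|P(K)\|+|P(1)|\le4^{r+1}(2M)^n.\tag{2.6}$$

Let $\mathcal C$ be the curve $U=(4M)^\alpha$. On it $y:=|\zeta|/(2M)\ge2$ and $\|(\zeta-K)^{-1}\|\le Cy^{\alpha-1}/M$. Therefore

$$|D(1/\zeta)|^{-1}=|\det(I+(\zeta-K)^{-1}K_1)|\le y^{Cr}.$$

Also, $|D(1/\zeta)-\zeta^{-n}P(\zeta)|\le4^ry^{-n}$ by (2.5). If $n/(r+1)$ is large enough, it follows that

$$|P(\zeta)|\ge\tfrac12(2M)^n2^{\,n-Cr},\qquad\zeta\in\mathcal C.\tag{2.7}$$

Now define the polynomial

$$p_0(z)=\frac1{2\pi i}\int_{\mathcal C}F(\zeta)\,\frac{P(\zeta)-P(z)}{P(\zeta)(\zeta-z)}\,d\zeta,$$

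whose degree is less than $n$. From (2.4), (2.6), and (2.7),

$$\|p_0(K)-F(K)\|+|p_0(1)-1|\le Ce^{C(M^\alpha+r)}2^{-n}.$$

This is at most $1/8$ for some $n=O(M^\alpha+r)$, and we take $p=p_0/p_0(1)$. If $r=0$, then $P=z^n$ and $p_0$ is a Taylor polynomial of $F$. This establishes the next statement.

THEOREM 2.1. *Under conditions (2.2) and (2.3) there is a polynomial $p$ with $p(1)=1$, $\|p(K)\|\le1/2$, and $\deg p\le C(M^\alpha+r)$, where $C$ depends only on $W$ and $C_0$. If $r=0$, then $p$ depends only on $W$, $C_0$, and $M$.*

**3. Lower estimate of the number of iterations.** Let $K$ now depend on a large parameter $k$, and write $L(k,\delta)$ for the number of iterations. Put

$$\Omega_k=\{\log k\le|z|\le k\},\qquad\tau_k=\exp(-\log^3k).$$

Fix $\beta>0$ and finitely many lines through the origin that cut the plane into sectors of opening less than $\pi/\beta$. Assume the following.

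(a) For large $k$, the spectrum in $\Omega_k$ consists of at most $Ck^3$ isolated eigenvalues.

(b) For large $k$, no disc of radius $\tau_k$ contains more than $300$ of them.

(c) For each $\eta\in(0,1/2)$ there is $\kappa>0$ with the following property for large $k$. If $z$ lies on one of the lines and $k^\eta\le|z|\le k^{1-\eta}$, then the disc with centre $z$ and radius $k^{-\kappa}|z|$ contains at least $k^{3-\eta}/|z|$ eigenvalues.

Take a small $\eta>0$ and set

$$M=\min\{k^{1-\eta},k^{3/(\beta+1)}\},\qquad n=\bigl\lfloor\min\{k^{3-2\eta}/M,\ k^{-\eta(\beta+1)}M^\beta\}\bigr\rfloor.\tag{3.1}$$

Let $p\not\equiv0$ have degree at most $n$, with $|p|\le1$ at all eigenvalues in $\Omega_k$. We shall show that $|p(1)|\le e^2$. Put $u=\log^+(|p|/e)$ and $m(\rho)=\max_{|z|\le\rho}u$.

Each disc in (c) with $|z|\le M$ contains more than $300n$ eigenvalues. By (b), one of them, say $\lambda$, lies at distance at least $\tau_k$ from all zeros of $p$. Then $|p|\le(1+k^{-3})^n\le e$ within distance $\tau_kk^{-3}$ of $\lambda$. Thus $u$ vanishes on this small disc, which we call a *hole*. The existence of one hole, together with $\deg p\le n$, gives

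$$m(M)\le n\log(3Mk^3/\tau_k)\le2n\log^3k.\tag{3.2}$$

Let $z_0$ lie on one of the lines, with $k^\eta\le|z_0|\le M/2$. Put $J=\lceil\log^3k\rceil$ and $\ell=Jk^{-\kappa}$. Take holes with centres $\lambda_i$ within $2k^{-\kappa}|z_0|$ of the points $(1+10ik^{-\kappa})z_0$, for $i=1,\dots,J$. The function

$$v(z)=\frac1J\sum_i\log\frac{|z-\lambda_i|}{\ell|z_0|}$$

is harmonic outside the holes, and $v(z_0)\le\log12$. On the boundary of the $i$th hole, the $i$th term is at least $-2$. The other terms sum to at least $J^{-1}\sum_{l\ne i}\log(|l-i|/J)\ge-2$. On the circle $|z-z_0|=|z_0|$ we have $v\ge\log(1/(2\ell))\ge c\log k$. Comparing $u$ with a multiple of $v+4$ in the perforated disc, we obtain

$$u(z_0)\le\frac{C}{\log k}\,m(2|z_0|).\tag{3.3}$$

All the sectors have opening at most $\pi/\beta'$ for some $\beta'>\beta$. Truncate a sector by the circles of radii $\rho/B$ and $B\rho$. At a point of modulus $\rho$, the two arcs have harmonic measure at most $CB^{-\beta'}$. Fix a large $B$. For $Bk^\eta\le\rho\le M/(2B)$ and large $k$, (3.3) gives

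$$m(\rho)\le\bigl(CB^{-\beta'}+C/\log k\bigr)\,m(2B\rho)\le(2B)^{-\beta}m(2B\rho).$$

Iterating this inequality and using (3.1) and (3.2), we find

$$u(1)\le C(k^\eta/M)^\beta\,n\log^3k\le1 .$$

Hence $|p(1)|\le e^2$, as claimed.

It remains to choose the right-hand side. Let $\lambda_1,\dots,\lambda_N$ be the distinct eigenvalues in $\Omega_k$, and let $g_j$ be unit vectors with $K^*g_j=\bar\lambda_jg_j$. For a uniformly distributed unit vector $f$ in their span, the event $|(f,g_j)|<t$ has probability at most $Nt^2$. So some unit vector $f$ satisfies $|(f,g_j)|\ge1/(2N)$ for all $j$. Since $(p(K)f,g_j)=p(\lambda_j)(f,g_j)$, condition (a) gives $\mathcal R_n\ge ck^{-3}$.

Submultiplicativity now yields $L(k,\delta)\ge c_\delta\,n/\log k$. Letting $\eta\to0$ in (3.1), we arrive at the following result.

THEOREM 3.1. *Under conditions (a)–(c), for every $\delta\in(0,1)$,*
$$\liminf_{k\to\infty}\frac{\log L(k,\delta)}{\log k}\ge\min\Bigl\{\beta,\frac{3\beta}{\beta+1}\Bigr\}.$$

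**4. The scattering problem.** Let a nonmagnetic body in vacuum occupy a bounded set $Q\subset\mathbb R^3$. Let $\varepsilon(x)$ be its relative permittivity tensor, and put $\chi=\varepsilon-I$. The electric field satisfies the VSIE $\mathbf E-K\mathbf E=\mathbf E^0$ in $L_2(Q)^3$ [13], where

$$K=G\chi,\qquad(Gu)(x)=(k^2+\operatorname{grad}\operatorname{div})\int_Q\frac{e^{ik|x-y|}}{4\pi|x-y|}\,u(y)\,dy.$$

We take $k\ge4$ and assume uniform absorption:

(A) $\chi$ is bounded and measurable, and $\operatorname{Im}(\chi(x)u,u)\ge c_0|u|^2$ for $x\in Q$ and $u\in\mathbb C^3$, with $c_0>0$.

DEFINITION. *Let $\varphi_1$ and $\varphi_2$ be the infimum and the supremum of $\arg(\chi(x)u,u)$ over $x\in Q$ and $u\ne0$. The number $\theta=\varphi_2-\varphi_1$ is called the angle of the body.*

By (A), $0<\varphi_1\le\varphi_2<\pi$. Let $P_\xi$ be the orthogonal projection onto $\xi^\perp$. The operator $G$ is the compression to $Q$ of the Fourier multiplier with symbol

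$$g(\xi)=-(I-P_\xi)+\frac{k^2P_\xi}{|\xi|^2-k^2-i0}.$$

In particular, $\operatorname{Im}(Gu,u)\ge0$, and $G$ is symmetric with respect to the bilinear form $\int u\cdot v$.

We verify (2.2) in the wedge $W=\{\varphi_2-\pi<\arg z<\varphi_1\}$, for which $\alpha=\pi/(\pi-\theta)$. For isotropic media this is the wedge of [3]. If $(z-K)u=f$, then

$$z(u,\chi u)-(G\chi u,\chi u)=(f,\chi u).$$

Let $d$ be the angular distance from $z\in W$ to $\partial W$. Taking imaginary parts gives $c_0|z|\sin d\,\|u\|\le\|\chi\|_\infty\|f\|$. Thus $W$ contains no approximate eigenvalue, and hence no boundary point of the spectrum. Being connected and unbounded, $W$ lies in the resolvent set. Since $U(z)=|z|^\alpha\sin\alpha d$, estimate (2.2) follows.

To verify (2.3), fix $\psi\in C_0^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1/2,1/2]$. For $1\le a\le k/4$ put $\psi_a(\xi)=\psi((|\xi|-k)/a)$. Write $G=G_a'+G_a''$, where the two terms have symbols $\psi_ag$ and $(1-\psi_a)g$. Clearly $\|G_a''\|\le Ck/a$.

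Following the periodization in [15], multiply the kernel of $G_a'$ by a fixed function in $C_0^\infty$ that equals $1$ on $Q-Q$. Then $G_a'$ becomes the compression of a Fourier multiplier on a fixed torus. Its symbol $g_a$ is the convolution of $\psi_ag$ with a fixed Schwartz function. On the unit ball about any point $\xi'$, the distribution $\psi_ag$ is a functional on $C^1$ of norm at most $Ck/(1+||\xi'|-k|)$. Summing over such balls, we get, for every $m$,

$$|g_a(\xi)|\le\frac{C_mk}{1+||\xi|-k|}\,\bigl(1+\operatorname{dist}(\xi,\operatorname{supp}\psi_a)\bigr)^{-m}.\tag{4.1}$$

Only $O(k^2a)$ lattice points satisfy $||\xi|-k|\le2a$. This proves the following lemma.

LEMMA 4.1. *We have $\|G_a'\|\le Ck$ and $\|G_a''\|\le Ck/a$. For every $m$, the operator $G_a'$ lies within $C_mka^{-m}$ of an operator of rank at most $Ck^2a$.*

In particular, $\|K\|\le Ck$. Take $m=1$ and $a$ proportional to $k/M$. We see that, for every $M$ larger than a constant, $K$ lies within $M$ of an operator of rank at most $Ck^3/M$. Let $K_1$ be the product of $K$ and the spectral projection of $(K^*K)^{1/2}$ for $(M,\infty)$. Then $s_j(K_1)\le Ck^3/j$, so (2.3) holds with $r=\lceil Ck^3/M\rceil$. For a fixed $M$, Jensen's formula and (2.5) give condition (a) of Section 3.

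Now apply Theorem 2.1. If $\alpha\le2$, take $M=Ck$ and $r=0$. If $\alpha>2$, take $M=Ck^{3/(\alpha+1)}$. The resulting exponents $\alpha$ and $3\alpha/(\alpha+1)$ are those in (1.1).

THEOREM 4.1. *Under condition (A) there is a stationary iteration (2.1) that at least halves the residual in each layer of at most $Ck^{\gamma(\theta)}$ steps. Consequently,*
$$L(k,\delta)\le Ck^{\gamma(\theta)}\log(2/\delta).$$
*The constant depends only on $\operatorname{diam}Q$, $c_0$, $\|\chi\|_\infty$, $\varphi_1$, and $\varphi_2$. If $\theta\le\pi/2$, the iteration parameters depend only on these numbers and on $k$. The same holds with any larger interval $[\varphi_1,\varphi_2]\subset(0,\pi)$.*

**5. Random perturbation of the permittivity.** In Sections 5 and 6 we also assume:

(B) $Q$ is a finite union of disjoint bounded Lipschitz domains, which may touch. The tensor $\chi$ is symmetric, $\chi^T=\chi$, and Hölder-continuous with exponent $\nu\in(0,1]$ up to the boundary of each domain.

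Fix $h\in C_0^\infty((0,1)^3)$ with $0\le h\le1$ and $\int h=1/2$. For a dyadic cube $q$, let $h_q$ be the copy of $h$ rescaled to $q$. Let $v_q$ be independent complex symmetric $3\times3$ matrices whose six free entries are independent and uniformly distributed in the unit disc. For $\sigma>0$ put

$$V_j=\sigma2^{-j^2}\sum_{q\subset Q,\ \operatorname{side}q=2^{-j}}h_qv_q,\qquad V=\sum_{j\ge1}V_j.$$

The tensor $V$ is infinitely smooth, and each of its $C^m$ norms is $O(\sigma)$. We take $\sigma$ so small that $\sum_j\|V_j\|_\infty\le c_0/2$ always. Two perturbed contrasts will be considered:

(I) $\chi+V$, which describes one body independent of $k$;

(II) $\chi+V_{j(k)}$, where $j(k)=\lceil10\log_2\lfloor k\rfloor\rceil$. This differs from $\chi$ by $O(k^{-m})$ for every $m$.

THEOREM 5.1. *Assume (A) and (B). In cases (I) and (II), almost surely, condition (b) holds and, for all large real $k$,*
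$$\int_{\Omega_k}\|(z-K)^{-1}\|^{1/2}\,dA(z)\le1/\tau_k,\tag{5.1}$$
*where $dA$ is the area measure.*

We first reduce the problem to a finite matrix. Fix a large integer $k_0$, let $k_0\le k<k_0+1$, and put $j=j(k_0)$. Condition on all levels other than $j$, and let $v$ be the vector of random entries of level $j$. In this section $\chi$ denotes the perturbed contrast. The letter $B$ denotes quantities bounded by $\exp(C\log^2k_0)$, uniformly in the conditioning.

Let $\Pi$ be the orthogonal projection onto the fields that are constant on each cube of level $j$ and vanish elsewhere. Its rank is $d\le k^C$, and $v$ has $2d$ components.

The kernel of $G'=G'_{k/4}$ is $k^3\mathcal G(k(x-y))$, where $\mathcal G$ is the inverse Fourier transform of a fixed compactly supported distribution of order one. Thus the kernel is $O(k^4)$ and its gradient is $O(k^5)$. The cubes have side $O(k^{-10})$ and cover $Q$ up to a set of volume $O(k^{-10})$. Hence $\|G'-\Pi G'\Pi\|\le1$. Put

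$$G_1=\Pi G'\Pi+i\Pi,\qquad G_0=G-G_1.$$

Then $\|G_0\|\le C$. Since $\operatorname{Im}G'\ge0$, the operator $G_1$ is invertible on the range of $\Pi$, with $\|G_1^{-1}\|\le1$. On this range, for $|z|\ge\frac12\log k_0$, define

$$H=G_1^{-1}-\Pi\chi(z-G_0\chi)^{-1}\Pi=G_1^{-1}-\sum_{n\ge0}z^{-n-1}\Pi\chi(G_0\chi)^n\Pi.\tag{5.2}$$

In a real orthonormal basis, $H$ is a symmetric matrix. With $J=(z-G_0\chi)^{-1}$ we have

$$\Delta(K,G_0\chi;z)=\det G_1\det H,\qquad(z-K)^{-1}=J(I+H^{-1}\Pi\chi J).\tag{5.3}$$

Moreover, $\|\partial_zH\|\le1$ and $\|\partial_kH\|\le k^C$. For the last bound, note that the kernel of $\partial_kG$ is $O(k^2/|x-y|)$ and that of $\partial_kG'$ is $O(k^4)$.

Let $s_{(1)}\le s_{(2)}\le\dots$ be the singular values of $H$.

PROPOSITION 5.1. *For fixed $k$ and $z$, for $1\le r\le7$, and for $2\le T\le T_1$,*
$$\mathbb P\bigl(s_{(1)}\ge1/T_1,\ s_{(r)}\le1/T\bigr)\le B(\log T_1)^r\,(T_1/T^2)^{2r}.$$

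*Proof of Proposition 5.1.* Keep $m=O(\log T_1)$ terms of the series (5.2), with $m\ge1$. This gives a symmetric matrix $\tilde H$, polynomial of degree at most $m$ in $v$, with $\|H-\tilde H\|\le1/(2T_1)$. At a point $v$ of the event we have $\|\tilde H^{-1}\|\le2T_1$. There is also an $r$-dimensional subspace $X$ on which $\|\tilde Hu\|\le2\|u\|/T$.

For a direction $w=(w_q)$ in the space of the variables $v$, consider the quadratic form

$$F_w(u)=\sum_q\int h_q\,u^Tw_qu\,dx .$$

By (5.2), for unit vectors $u$,

$$u^T(\partial_w\tilde H)u=-\frac{\sigma2^{-j^2}}{z}\Bigl(F_w(u)+O\bigl(|z|^{-1}\max_q\|w_q\|\bigr)\Bigr).\tag{5.4}$$

To a unit vector $u$ with values $u_q$ on the cubes, assign the direction $w_q=\bar u_q\bar u_q^T/|u_q|^2$, with $w_q=0$ if $u_q=0$. Then $F_w(u)=1/2$, and $|F_w|\le1/2$ on the unit sphere.

Fewer than $r$ quadratic forms on $\mathbb C^r$ have a common nontrivial zero. We may therefore choose unit vectors $u^1,\dots,u^r\in X$ successively, with assigned directions $w^1,\dots,w^r$, so that $F_{w^l}(u^i)=0$ for $l<i$. The matrix $F_{w^l}(u^i)$ is triangular with diagonal $1/2$, and its inverse is bounded by an absolute constant. By (5.4), every $w$ in the $r$-dimensional span of the $w^l$ satisfies

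$$\max_i|(u^i)^T(\partial_w\tilde H)u^i|\ge|w|/B.$$

The symmetry of $\tilde H$ gives

$$(\tilde Hu)^T(\partial_w\tilde H^{-1})(\tilde Hu)=-u^T(\partial_w\tilde H)u.$$

Hence $\|\partial_w\tilde H^{-1}\|\ge T^2|w|/B$ on this span. By the Cauchy–Binet formula, some $r\times r$ minor of the Jacobian matrix of $v\mapsto\tilde H^{-1}$ has modulus at least $T^{2r}/B$.

There are at most $B$ minors. Fix one, that is, fix $r$ entries of $\tilde H^{-1}$ and $r$ variables, and freeze the other variables. We obtain a rational map of $\mathbb C^r$ to itself. By Bézout's theorem, it takes each value at no more than $(md)^r$ points with nonzero Jacobian. On the event its values lie in a polydisc of radius $2T_1$. The real Jacobian is the squared modulus of the minor. By the change of variables formula, the part of the event where this minor is large has measure at most

$$(md)^r(4\pi T_1^2)^r\,(B/T^{2r})^2 .$$

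Integration over the frozen variables and summation over the minors complete the proof. ∎

*Proof of Theorem 5.1.* Let $\Omega=\{\log k_0\le|z|\le k_0+1\}$. For fixed $k$ and $v=0$, the function $\det H$ has finitely many zeros in $\Omega$. Exclude these zeros for all rational $k$. For every remaining $z$ and every rational $k$, $\det H$ is a nonzero holomorphic function of $v$, so $\mathbb P(s_{(1)}=0)=0$.

Apply Proposition 5.1 with $r=1$ and $T_1=2T$, and sum over dyadic $T$. This gives

$$\mathbb P(s_{(1)}\le t)\le Bt^2\log(1/t),\qquad 0<t\le1/2.$$

Combining this with the case $r=7$, $T=1/t$, $T_1=T^{7/4}$, we get $\mathbb P(s_{(7)}\le t)\le Bt^{3.4}$. A rational net in $k$ with step $tk_0^{-C}$ then yields

$$\mathbb P\bigl(\inf_ks_{(1)}\le t\bigr)\le Bt^{0.9},\qquad\mathbb P\bigl(\inf_ks_{(7)}\le t\bigr)\le Bt^{2.4}.\tag{5.5}$$

By (5.3) and (5.5), the expectation of $\int_\Omega\sup_k\|(z-K)^{-1}\|^{1/2}dA$ is at most $B$. Put $\tau=\tau_{k_0}$. Then (5.1) holds on the whole interval of $k$, except with probability at most $B\tau$.

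Next take a $\tau$-dense set of $O(k^2\tau^{-2})$ nonexcluded points of $\Omega$. By (5.5), except with probability at most $B\tau^{0.16}$, we have $s_{(1)}\ge\tau^3$ and $s_{(7)}\ge\tau^{0.9}$ at each of these points $z_0$ and for every $k$. On the circle $|z-z_0|=\tau^{0.95}$ it follows that

$$\left|\frac{\det H(z)}{\det H(z_0)}\right|\le\prod_{i=1}^d\Bigl(1+\frac{\tau^{0.95}}{s_{(i)}}\Bigr)\le(1+\tau^{-2.05})^6e^{d\tau^{0.05}}\le\tau^{-13}.$$

By Jensen's formula, the number of zeros within $3\tau$ of $z_0$ is at most $13\log(1/\tau)/\log(\tau^{-0.05}/3)\le300$. Together with (5.3), this gives (b).

The exceptional probabilities are summable over $k_0$, and the Borel–Cantelli lemma finishes the proof. ∎

**6. Discrete spectrum and the exact exponent.** Fix a realization for which Theorem 5.1 holds. In the following derivation $\chi$ denotes the part of the contrast that does not depend on $k$. This is the perturbed contrast in case (I) and the original one in case (II).

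For $x\in Q$ and $\mathbf e\in S^2$, let $\mu_1(x,\mathbf e)$ and $\mu_2(x,\mathbf e)$ be the eigenvalues of $P_{\mathbf e}\chi(x)$ on $\mathbf e^\perp$. They belong to the numerical range of $\chi(x)$ and so are bounded away from zero.

We study the eigenvalues of size $\rho$, where $k^\eta\le\rho\le k^{1-\eta}$. Put

$$N=k^3/\rho,\quad t=k^{-\eta\nu/20},\quad\ell=k^{-\eta/2},\quad a=tk/\rho,\quad a'=k/(t\rho),$$

$$b(\xi)=\frac{\psi_{a'}(\xi)-\psi_a(\xi)}{y(\xi)}\,P_\xi,\qquad y(\xi)=\rho\,(|\xi|^2/k^2-1).$$

Then $|b|\le C/t$ and $|\nabla b|\le C/(ta)$, and the support of $b$ has volume $O(N/t)$.

Call an operator *negligible* if it is a sum of an operator of norm $O(t)$ and an operator of rank $O(tN)$. An operator with squared Hilbert–Schmidt norm $O(t^3N)$ is negligible. By Lemma 4.1 with large $m$, $G_a'/\rho$ is negligible. The symbol of $G_a''/\rho$ differs from $b$ by $O(t)$. Hence $G/\rho$ differs negligibly from the compression of the Fourier multiplier $b(-i\nabla)$.

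Consider the cubes $q\subset Q$ of a grid with step $\ell$, and let $x_q$ be their centres. The uncovered part of $Q$ has volume $O(\ell)$. On fields supported there, $b(-i\nabla)$ has squared Hilbert–Schmidt norm $O(\ell Nt^{-3})$ and is negligible.

On the cubes, use the orthonormal basis $u_{q,\xi}=\ell^{-3/2}e^{i\xi\cdot x}1_q$, where $\xi\in(2\pi/\ell)\mathbb Z^3$. By Plancherel's theorem, with Frobenius norms of matrices,

$$\sum_{q,\xi}\|(b(-i\nabla)-b(\xi))u_{q,\xi}\|^2=\int\sum_{q,\xi}|b(\xi+\zeta)-b(\xi)|^2\,w(\zeta)\,d\zeta .$$

Here $w$ is a product of Fejér kernels. It has mass one, and its mass in $|\zeta|>s$ is at most $C/(\ell s)$. For each $\zeta$ the sum has $O(N/t)$ nonzero terms, each at most $Ct^{-2}\min\{1,|\zeta|^2/a^2\}$. The integral is therefore $O(Nt^{-3}/(a\ell))=O(t^3N)$.

Finally, replacing $\chi$ by $\chi(x_q)$ on each cube costs $O(\ell^\nu/t)=O(t)$ in norm. In case (II), the term $GV_{j(k)}/\rho$ is also $O(t)$. Thus

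$$\mathcal K:=K/\rho=Y+S+R,\qquad\|S\|\le Ct,\qquad\operatorname{rank}R\le CtN,$$

where $Y$ is the orthogonal sum of the $3\times3$ blocks $b(\xi)\chi(x_q)$ and a zero operator. Summing the bound $|b|\le Ck/(\rho||\xi|-k|)$, we find that the trace norm satisfies $\|Y\|_1\le CN\log k$.

We compare $\Delta(\mathcal K,S;z)$ with $\Delta(Y,0;z)$ on a fixed compact annulus $\mathcal A$ about the origin. Call a block $Y_i$ *bad at $z$* if $\|(z-Y_i)^{-1}\|>t^{-1/4}$. For large $k$, blocks of sufficiently small norm are never bad. For the others, Cramer's rule gives

$$\|(z-Y_i)^{-1}\|\le C\|Y_i\|^2\operatorname{dist}(z,\operatorname{spec}Y_i)^{-3}.\tag{6.1}$$

So $Y_i$ is bad on a set of area at most $C\min\{1,(\|Y_i\|^2t^{1/4})^{2/3}\}\le C\|Y_i\|t^{1/8}$.

For each $z$, split $Y=Y_g+Y_b$ into good and bad blocks, and put $m(z)=\operatorname{rank}R+\operatorname{rank}Y_b$. Then $m\le CN\log k$ and $\int_{\mathcal A}m\,dA\le Ct^{1/8}N\log k$. Hence

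$$\|m\|_{L_2(\mathcal A)}\le Ct^{1/16}N\log k.\tag{6.2}$$

The determinants factor as

$$\Delta(\mathcal K,S)=\Delta(\mathcal K,S+Y_g)\,\Delta(S+Y_g,S),\qquad\Delta(Y,0)=\Delta(Y,Y_g)\,\Delta(Y_g,0).$$

To compare the second factors, observe that for $0\le s\le1$

$$\Bigl|\frac d{ds}\log\Delta(sS+Y_g,sS)\Bigr|=\bigl|\operatorname{tr}\,(z-sS-Y_g)^{-1}Y_g(z-sS)^{-1}S\bigr|\le Ct^{3/4}N\log k.$$

The first factors are determinants of perturbations of the identity of rank at most $m(z)$. Since $\Delta(X,X')^{-1}=\Delta(X',X)$, the logarithms of their moduli are bounded in absolute value by

$$m(z)\bigl(C\log k+\log^+\|(z-\mathcal K)^{-1}\|+\log^+\|(z-Y)^{-1}\|\bigr).$$

The bracket has norm $O(\log^3k)$ in $L_2(\mathcal A)$. For $\mathcal K$, this follows from (5.1) and the inequality $(\log^+x)^2\le C(1+\tau_kx^{1/2})\log^6k$. For $Y$, it follows from (6.1), because $Y$ has at most $k^C$ nonzero eigenvalues. By (6.2) and the Cauchy–Schwarz inequality, for large $k$,

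$$\int_{\mathcal A}\bigl|\log|\Delta(\mathcal K,S;z)|-\log|\Delta(Y,0;z)|\bigr|\,dA\le t^{1/20}N.$$

Applying the Laplacian, we obtain for $\Phi\in C_0^\infty(\mathcal A)$

$$\Bigl|\sum_{\lambda\in\operatorname{spec}K}\Phi(\lambda/\rho)-\sum_{\lambda\in\operatorname{spec}Y}\Phi(\lambda)\Bigr|\le t^{1/20}N\,\|\nabla^2\Phi\|_\infty.\tag{6.3}$$

Apart from $O(tN)$ blocks on which $\psi_a\ne0$, the eigenvalues of $Y$ in $\mathcal A$ are the numbers $\mu_i(x_q,\xi/|\xi|)/y(\xi)$. For these frequencies $d\xi=(\frac12+o(1))N\,dy\,d\mathbf e$. The second sum in (6.3) is thus a Riemann sum.

Estimate (6.3) also applies to small discs. Let $z$ lie on the line $\mathbb R\mu$, where $\mu=\mu_i(x_0,\mathbf e_0)$ and $x_0\in Q$. Take $\rho=|z|$ and write $z/\rho=\mu/y_0$ with real $y_0$. Put $r=k^{-\kappa}$. The eigenvalues of $2\times2$ matrices are Hölder-continuous with exponent $1/2$. Therefore each block with

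$$|x_q-x_0|\le cr^{2/\nu},\qquad\bigl|\xi/|\xi|-\mathbf e_0\bigr|\le cr^2,\qquad|y(\xi)-y_0|\le cr$$

has an eigenvalue within $r/2$ of $z/\rho$. For small $\kappa$ there are at least $cr^{5+6/\nu}N$ such blocks. By (6.3), the number of eigenvalues of $K$ within $r|z|$ of $z$ is at least

$$(cr^{5+6/\nu}-Cr^{-2}t^{1/20})N\ge k^{-\eta}N,$$

provided $\kappa$ is small enough. We have obtained the following description of the discrete spectrum.

THEOREM 6.1. *Assume (A) and (B). In cases (I) and (II), almost surely, for every $\eta\in(0,1/2)$ and every $\Phi\in C_0^\infty(\mathbb C\setminus\{0\})$,*
$$\frac{\rho}{k^3}\sum_{\lambda\in\operatorname{spec}K}\Phi(\lambda/\rho)\longrightarrow\frac1{16\pi^3}\sum_{i=1}^2\int_Q\int_{S^2}\int_{\mathbb R}\Phi\Bigl(\frac{\mu_i(x,\mathbf e)}{y}\Bigr)\,dy\,d\mathbf e\,dx$$
*as $k\to\infty$, uniformly in $k^\eta\le\rho\le k^{1-\eta}$. Moreover, condition (c) holds for every finite set of lines $\mathbb R\mu_i(x,\mathbf e)$ with $x\in Q$.*

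It remains to find which lines occur.

LEMMA 6.1. *The infimum and the supremum of $\arg\mu_i(x,\mathbf e)$ are $\varphi_1$ and $\varphi_2$. If $Q$ is connected, these arguments fill an interval.*

*Proof.* The arguments lie in $[\varphi_1,\varphi_2]$. At some point $x$ in the closure of one of the domains in (B), the real symmetric matrix $\operatorname{Im}(e^{-i\varphi_1}\chi(x))$ is semidefinite and singular. Let $u$ be a real unit vector in its kernel. Then $e^{-i\varphi_1}\chi u$ is real, so it lies in the span of $u$ and some $\mathbf e\in S^2$ orthogonal to $u$. Hence $P_{\mathbf e}\chi u=(\chi u,u)u$, and this eigenvalue has argument $\varphi_1$. The same reasoning applies to $\varphi_2$.

If $Q$ is connected, the smaller and the larger of the two arguments each fill an interval, by continuity. Suppose that these intervals are disjoint, and fix $x$. The eigenvalue with the smaller argument is then simple for every $\mathbf e$. By symmetry of the matrix, its eigenvector $u\perp\mathbf e$ has $u\cdot u\ne0$. The normalization $u\cdot u=1$ determines $u$ up to sign and forces $\operatorname{Re}u\ne0$. This gives a continuous field of tangent lines on $S^2$, which is impossible. ∎

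Let $\beta<\pi/(\pi-\theta)$. If $Q$ is connected, Lemma 6.1 provides finitely many lines $\mathbb R\mu_i(x,\mathbf e)$ that cut the plane into sectors of opening less than $\pi/\beta$. If $\theta\le\pi/2$, two lines with directions close to $\varphi_1$ and $\varphi_2$ already suffice, and connectedness is not needed.

Conditions (a), (b), and (c) hold by Section 4, Theorem 5.1, and Theorem 6.1. Letting $\beta\to\pi/(\pi-\theta)$ in Theorem 3.1 gives the lower exponent $\gamma(\theta)$. Theorem 4.1 gives the same upper exponent. In case (II) it is applied with an arbitrarily small enlargement of $[\varphi_1,\varphi_2]$. This proves the main result, in which $\chi$ again denotes the original contrast.

THEOREM 6.2. *Let $\chi$ satisfy (A) and (B). Suppose that $Q$ is connected or that the angle of $\chi$ is less than $\pi/2$. Let $\sigma>0$ be sufficiently small. Then, almost surely, for every $\delta\in(0,1)$,*
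$$\lim_{k\to\infty}\frac{\log L(k,\delta)}{\log k}=\min\Bigl\{\frac{\pi}{\pi-\theta},\ \frac{3\pi}{2\pi-\theta}\Bigr\}.$$
*In case (I), $L$ and $\theta$ both refer to the fixed body with contrast $\chi+V$. In case (II), $L$ refers to $\chi+V_{j(k)}$ and $\theta$ is the angle of $\chi$.*

**7. The layered ball.** We show that the perturbation in Theorem 6.2 cannot be omitted. Let $Q$ be a ball centred at the origin, and let $\chi$ be a scalar function of $|x|$ satisfying (A). Then $K$ commutes with rotations.

Let $\Pi_0$ be the projection onto the fields invariant under rotations about the $x_3$ axis. Every nonzero unitary representation of $SO(3)$ contains a nonzero vector with this invariance. Applying this to the spectral subspaces of $p(K)^*p(K)$, we get $\|p(K)\|=\|p(K)\Pi_0\|$ for every polynomial $p$.

Write $\xi'=(\xi_1,\xi_2)$ and $x'=(x_1,x_2)$. Averaging a plane wave over these rotations produces the Bessel functions $J_0$ and $J_1$ of $|\xi'||x'|$. Hence

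$$\|\Pi_0(ue^{i\xi\cdot x})\|^2\le C|u|^2/(1+|\xi'|),\qquad u\in\mathbb C^3.$$

By (4.1), summing over the lattice in spherical shells of unit width,

$$\|\Pi_0G'_{k/4}\Pi_0\|_1\le C\sum_\xi\frac{|g_{k/4}(\xi)|}{1+|\xi'|}\le Ck^2\log k.$$

Since $\|G''_{k/4}\|\le C$, the restriction of $K$ to the range of $\Pi_0$ satisfies (2.3) with $r=\lceil Ck^2(\log k)/M\rceil$, for every $M$ larger than a constant. Theorem 2.1 with $M^{\alpha+1}=Ck^2\log k$ gives the following estimate.

THEOREM 7.1. *For an isotropic radially symmetric ball satisfying (A),*
$$L(k,\delta)\le C(k^2\log k)^{\pi/(2\pi-\theta)}\log(2/\delta).$$
*The exponent $2\pi/(2\pi-\theta)$ is smaller than $\gamma(\theta)$ whenever $\theta>0$.*

As an example, take a ball of two homogeneous layers with permittivities $3+i$ and $2+2i$, the values used in [13]. Here $\theta=\arctan(3/4)$. The exponent of the exact ball is less than $1.12$. After perturbation (II), which is smaller than every power of $1/k$, it almost surely equals $\gamma\approx1.26$.

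**8. Discussion and conclusions.** For the generic bodies of Theorem 6.2, the growth exponent of the number of iterations does not depend on the shape, on the size of the contrast, or on the volume fractions of the materials. Only the angle $\theta$ matters. Section 7 shows that a ball, the usual test object, can understate this exponent in exact arithmetic.

Uniformly absorbing dielectrics with $\operatorname{Re}\varepsilon\ge1$ have $\theta<\pi/2$. For generic bodies of this kind, the conclusion drawn in [13] at low frequencies has a rigorous counterpart at high frequencies. A stationary iteration, with parameters independent of the shape and storage of a few vectors, is within a factor $k^{o(1)}$ of full GMRES in the worst case.

Angles $\theta>\pi/2$ occur, for example, when metals and dielectrics are combined. Removing the large eigenvalues then lowers the exponent from $\pi/(\pi-\theta)$ to $3\pi/(2\pi-\theta)$, and our iteration parameters depend on the body. As $\theta\to\pi$ the exponent tends to $3$, the exponent of the number of unknowns at a fixed number of points per wavelength.

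The lower bound also settles a comparison of two formulations. In terms of the polarization $\chi\mathbf E$, the operator of the equation is $\chi^{-1}-G$. By (A), a fixed positive multiple of $i(\chi^{-1}-G)$ has real part at least $I$. Theorem 2.1 with $\alpha=1$ then gives $O(k)$ iterations. For a generic body with $\theta>0$, this change of unknown therefore lowers the exponent from $\gamma(\theta)$ to at most $1$.

Three questions are not settled here. The lower bound concerns the worst right-hand side, and a plane wave may converge faster. Our perturbations are symmetric tensors, and we do not know whether scalar perturbations suffice. Finally, the upper bound uses absorption, so the exact exponent for lossless bodies is not determined.
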